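\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand\one{\mathbf{1}}
\newcommand\ii{\mathbf{i}}
\newcommand\CC{\mathbb{C}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\cT{\mathcal{T}}
\newcommand\cA{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inv}{inv}

\title[Tightness beyond exact recovery]{Tightness of Complex Semi-Definite Programming Beyond Exact Recovery in $k$-Community Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Each of $n$ vertices is labeled by a $k$th root of unity, and the matrix of ratios of labels is observed after adding $\sigma$ times a Gaussian Unitary Ensemble (GUE) matrix. We ask when the maximum likelihood estimate (MLE), right or wrong, is computed by the semi-definite program (SDP) whose entries are confined to the regular $k$-gon. For $\sigma\le c\sqrt n$ we give one criterion, accurate up to powers of $\log n$, that covers every $k=k(n)$. For $k\le n^{1/2-\epsilon}$ it yields the sharp threshold $\sigma^2=n\sin^2(\pi/k)/\log(n/k^2)$. When $k$ is a power of $n$, this is strictly above the exact recovery threshold, and the SDP remains tight while the MLE misclassifies up to $k^{2-o(1)}$ vertices. For all $k\ge\sqrt n$ the threshold is of constant order up to logarithms, although the SDP for continuous phases is known to be tight up to order $\sqrt{n/\log n}$.
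\end{abstract}

\maketitle

\section{Introduction}

The vertices of a network often fall into groups that can be told apart only through pairwise comparisons. One measures the voltage between two sites, or the phase shift between two signals, and tries to infer the level at each site. When the levels form a finite set, this is a community detection problem; see \cite{Ab} for a survey.

Li \cite{Li} studied a Gaussian model of this kind in which the $k$ communities are labeled by the $k$th roots of unity. For GUE noise, fixed $k$ and equal community sizes, that paper finds the sharp threshold of the noise intensity $\sigma$ for exact recovery by the MLE. It also analyzes a complex SDP under a different noise, a real Gaussian matrix conjugated by the true labels, and obtains a region of $\sigma$, independent of $k$, in which the SDP succeeds. It suggests that under GUE noise a smaller region common to all $k$ should be expected.

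For exact recovery there is no such region, because the MLE itself errs once $k$ is large enough. In this paper we ask instead whether the SDP is \emph{tight}, that is, whether it computes the MLE, and how the answer depends on $k$. There is then a common region, and we find its size up to logarithmic factors. When $k$ is a power of $n$ below $\sqrt n$, we find a second sharp threshold above the one for exact recovery.

Tightness without exact recovery was raised as a general problem in \cite{BKS}. For $k=2$ the SDP attains the exact recovery threshold \cite{Ba}. For continuous phases it is tight when $\sigma\le c\sqrt{n/\log n}$; see \cite{BBS,ZB}. The relaxation that we use for finite $k$ is due to \cite{GW} when $k=3$; see \cite{SSA} for the general case and \cite{LLZZ} for a related program. Error rates of iterative methods for cyclic groups are studied in \cite{GZ}. The closest results are two recent ones. Cifuentes and Zhuorui Li \cite{CL} give a tightness criterion for a stronger relaxation over finite groups. It asks every one-vertex change to cost more than a spectral bound on the noise, and they use it to prove exact recovery. Zheng and Zhang \cite{ZZ} prove a sharp tightness threshold beyond exact recovery for multireference alignment, where the group is fixed and the noise is attached to vertices. For discrete labels with independent noise on the edges, we know of no earlier tightness threshold beyond exact recovery, and of none that is uniform in the size of the group.

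The main difficulty is that the labeling to be certified depends discontinuously on the noise. We avoid analyzing it directly. Different labelings solve the SDP on disjoint events, so the probability of tightness is a sum over labelings, which we estimate from both sides. The upper bound adapts the count of metastable states in spin glasses \cite{BM}. The lower bound uses an isolation argument in the spirit of \cite{MVV}, product multipliers similar to those in \cite{CL}, and a perturbation of the randomness in the spirit of \cite{Ch}.

\section{Main Results}

Let $k\ge2$, let $\Omega_k$ be the set of $k$th roots of unity, and let $y\in\Omega_k^n$ be the true labeling. The community sizes are arbitrary. We observe
\[
U=yy^*+\sigma W,
\]
where $W$ is a standard GUE matrix: $W_{ii}\sim\mathcal N(0,1)$ and $\mathbb E|W_{ij}|^2=1$. The MLE is
\[
\hat y=\mathrm{argmax}_{x\in\Omega_k^n}\ x^*Ux,
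\]
defined up to a common factor in $\Omega_k$. Its number of errors is
$\mathrm{err}(\hat y)=\min_{\chi\in\Omega_k}|\{i:\hat y_i\ne\chi y_i\}|$. With $\langle A,B\rangle=\mathrm{tr}(AB^*)$, consider the program
\begin{equation}\label{sdp}
\max\ \langle U,X\rangle\quad\text{subject to}\quad X\succeq0,\quad X_{ii}=1,\quad X_{ij}\in\mathrm{conv}(\Omega_k).
\end{equation}
This is the program of \cite{Li} with the polygon constraints added. They are needed under GUE noise: without them $xx^*$ can be optimal only if every $\bar x_i(Ux)_i$ is real, which has probability zero for each $x\in\Omega_k^n$.

The value of \eqref{sdp} is convex in $U$, hence almost everywhere differentiable, so the solution is almost surely unique. Let $p(k;\sigma)$ be the probability that the solution is $\hat y\hat y^*$. Put
\[
q=\frac{n\sin^2(\pi/k)}{\sigma^2}.
\]
The exact recovery threshold in \cite{Li} is $q=\log n$. Below, $k$ and $\sigma>0$ may depend on $n$ in any way.

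\begin{theorem}\label{m1}
There are absolute constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item If $\sigma^2e^{-q}\le(\log n)^{-12}$, then $\lim_{n\to\infty}p(k;\sigma)=1$.
\item If $\sigma^2e^{-q}\ge C_0\log n$ and $\sigma\le c_0\sqrt n$, then $\lim_{n\to\infty}p(k;\sigma)=0$.
\end{enumerate}
\end{theorem}

When $k$ is well below $\sqrt n$, this is a sharp threshold.

\begin{theorem}\label{m2}
Assume $\log(n/k^2)/\log\log n\to+\infty$. Fix $\delta\in(0,1)$ and let
\[
\sigma_*^2=\frac{n\left(1-\cos\frac{2\pi}{k}\right)}{2\log(n/k^2)}.
\]
\begin{enumerate}
\item If $\sigma^2\le(1-\delta)\sigma_*^2$, then $\lim_{n\to\infty}p(k;\sigma)=1$.
\item If $(1+\delta)\sigma_*^2\le\sigma^2\le c_0^2n$, then $\lim_{n\to\infty}p(k;\sigma)=0$.
\end{enumerate}
\end{theorem}

The threshold stops decreasing near $k=\sqrt n$, which gives the region common to all $k$.

\begin{theorem}\label{m3}\
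\begin{enumerate}
\item If $\sigma\le(\log n)^{-4}$, then $\lim_{n\to\infty}\inf_{k\ge2}p(k;\sigma)=1$.
\item If $3C_0\log n\le\sigma^2\le c_0^2n$, then $\lim_{n\to\infty}\sup_{k\ge\sqrt n}p(k;\sigma)=0$.
\end{enumerate}
\end{theorem}

For example, take $\sigma=n^{1/4}$. With high probability the SDP is tight for $k\le n^{1/4-\epsilon}$, is not tight for finite $k\ge n^{1/4}$, however large, and by \cite{ZB} is tight again for continuous phases.

The last theorem describes the output of the SDP on both sides of $q=\log n$.

\begin{theorem}\label{m4}\
\begin{enumerate}
\item If $q\ge(1+\delta)\log n$ for a fixed $\delta>0$, then with probability tending to $1$ the solution of \eqref{sdp} is $yy^*$.
\item Let $k=n^{\kappa+o(1)}$ and $q=(\gamma+o(1))\log n$, where $0<\kappa\le\frac12$ and $1-2\kappa<\gamma<1$. Then with probability tending to $1$ the solution is $\hat y\hat y^*$ and $\mathrm{err}(\hat y)=n^{1-\gamma+o(1)}$.
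\end{enumerate}
\end{theorem}

We have not optimized the powers of $\log n$, and we do not treat $\sigma>c_0\sqrt n$. Section \ref{sred} contains a reduction that is used in Sections \ref{srare} and \ref{sfreq} to prove Theorems \ref{m1}(1), \ref{m3}(1) and \ref{m4}. The remaining statements are proved in Section \ref{sneg}.

\section{Reduction to independent observations}\label{sred}

Throughout the proofs,
\[
L=\log n,\qquad\theta=\pi/k,\qquad\omega=e^{2\ii\theta},\qquad\nu=n\sigma^2,\qquad\text{so that}\quad n\sin\theta=\sqrt{\nu q}.
\]
The letters $c,C$ denote positive absolute constants, $n$ is large, and ``w.h.p.'' means with probability tending to $1$. Let $J=\one\one^*$ and $P=I-J/n$. For $x\in\Omega_k^n$ put
\[
M=\sum_ix_i,\qquad\Delta(x)=\|Px\|^2=n-|M|^2/n.
\]
The \emph{margin} of $w\in\CC$ is $s(w)=\Re w-\cot\theta\,|\Im w|$. The function $s$ is $(1/\sin\theta)$-Lipschitz, and $s(w)\ge0$ if and only if $\Re(\bar\chi w)\le\Re w$ for all $\chi\in\Omega_k$.

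Conjugation by $\diag(x)$ preserves the feasible set of \eqref{sdp} and the law of $W$. We therefore assume $y=\one$. Define
\[
U^x=\diag(\bar x)\,U\diag(x),\qquad z^x=U^x\one,
\]
and let $\cT$ be the convex cone of Hermitian matrices $A$ with $\langle A,X\rangle\le\langle A,J\rangle$ for all feasible $X$. Then $xx^*$ solves \eqref{sdp} if and only if $U^x\in\cT$. By uniqueness, for every $\cA\subseteq\Omega_k^n$ invariant under multiplication by $\omega$,
\begin{equation}\label{sum}
\Pr(\text{the SDP is tight and }\hat y\in\cA)=\frac1k\sum_{x\in\cA}\Pr(U^x\in\cT).
\end{equation}

The matrix $U^x$ has the law of $\bar xx^t+\sigma W$. By unitary invariance, $W\one/\sqrt n$ has a standard real Gaussian component along $\one$ and an independent standard complex Gaussian component in $\one^\perp$, and it is independent of $PWP$. Hence $z^x$ is independent of $PU^xP$. On the real hyperplane $H=\{z\in\CC^n:\one^*z\in\RR\}$ it has density
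\begin{equation}\label{dens}
p_x(z)=c_n\exp\left(-\frac{\|z-M\bar x\|^2}{\nu}+\frac{(\one^*z-|M|^2)^2}{2n\nu}\right),\qquad c_n=\frac{(\pi\nu)^{1-n}}{\sqrt{2\pi\nu}}.
\end{equation}

\begin{definition}
A \emph{certificate} for $(x,z,W)$ is a Hermitian matrix $B$ such that $B\one=z$, $s(B_{ij})\ge0$ for $i\ne j$, and
\[
v^*Bv\ge\Delta(x)\|v\|^2+\sigma v^*Wv\qquad\text{for all }v\in\CC^n\text{ with }v\perp\one.
\]
\end{definition}

\begin{lemma}\label{cert}
Let $A$ be Hermitian, with $A\one=z$ and $PAP=P(\bar xx^t+\sigma W)P$. If $(x,z,W)$ has a certificate, then $A\in\cT$.
\end{lemma}

\begin{proof}
The matrix $B-A$ annihilates $\one$ and is nonnegative on $\one^\perp$, so $B\succeq A$. For feasible $X$ we get
$\langle A,X\rangle\le\langle B,X\rangle\le\langle B,J\rangle=\langle A,J\rangle$, where the second inequality holds entry by entry.
\end{proof}

From now on $h=n\one+\sqrt\nu\,\xi$, where the $\xi_i$ are i.i.d.\ standard complex Gaussians independent of $W$. Put
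\[
z(x,h)=e^{-\ii\arg(x^*h)}\diag(\bar x)h.
\]
The next proposition allows us to choose a labeling from $h$ alone, and then to certify it against independent noise.

\begin{proposition}\label{transfer}
Let $\sigma\le\sqrt n$, and let $\cA$ be as in \eqref{sum}. Let $x=x(h)$ be a labeling with $\Delta(x)=o_P(\min\{1,\sigma\})$. Assume that w.h.p.\ $x\in\cA$ and $(x,z(x,h),W)$ has a certificate. Then w.h.p.\ the SDP is tight and $\hat y\in\cA$.
\end{proposition}

\begin{proof}
Call $x\in\cA$ admissible for $h$ if $\Delta(x)\le\epsilon_n\min\{1,\sigma\}$ and $(x,z(x,h),W)$ has a certificate with $W$-probability at least $1-\epsilon_n$. Let $\mathcal G$ be the set of $h$ for which some labeling is admissible. By Markov's inequality we can choose $\epsilon_n\to0$ so that $h\in\mathcal G$ w.h.p.

The set $\mathcal G$ is invariant under multiplication by unit scalars. Rotate $h$ so that $a:=\one^*h>0$. Then $Ph$ keeps its law and is independent of $t:=(a-n^2)/(n\sigma)$. The variable $t$ has the law of $|n/\sigma+\xi_1|-n/\sigma$, which tends to $\mathcal N(0,\frac12)$ in total variation. Under the density $p_\one$, the vector $Ph$ has the same law and $t$ is an independent $\mathcal N(0,1)$ variable. These two normal laws are equivalent, so $\mathcal G$ also has probability $1-o(1)$ under $p_\one$.

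Let $H_+=\{h\in H:\one^*h>0\}$. In the coordinates $e^{\ii\beta}h$ with $h\in H_+$, Lebesgue measure on $\CC^n$ is $n^{-1/2}a\,d\beta\,dh$. Fix $x$, and write $z=z(x,h)$ and $b=\one^*z=|x^*h|$. Since $\diag(\bar x)$ is unitary, $h\mapsto z$ is a bijection of $H_+$ up to null sets, and $b\,dz=a\,dh$. Admissible labelings come in classes of size $k$. By Lemma \ref{cert}, the right side of \eqref{sum} is therefore at least
\begin{equation}\label{low}
(1-\epsilon_n)\int_{\mathcal G\cap H_+}\ \min_{x\ \mathrm{admissible}}\frac{a\,p_x(z)}{b\,p_\one(h)}\ p_\one(h)\,dh.
\end{equation}

It suffices to show that the ratio tends to $1$ uniformly when $t$ is bounded and $\|Ph\|\le2n\sigma$. Multiply $x$ by a unit scalar so that $x^*h=b$; this does not change \eqref{dens}. Then
$\|z-M\bar x\|^2=\|Ph\|^2+|a-nM|^2/n$, and so
\begin{equation}\label{ratio}
\log\frac{p_x(z)}{p_\one(h)}=\frac{-|a-nM|^2+\frac12(b-|M|^2)^2+\frac12(a-n^2)^2}{n^2\sigma^2}.
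\end{equation}
Admissibility gives $|M|=n-o(\sigma)$ and
\[
b=\bar Ma/n+(Px)^*Ph=\bar Ma/n+o(n\sigma).
\]
Taking absolute values gives $b=a+o(n\sigma)$, and then $M=n+o(\sigma)$. Thus $a/b\to1$, and both $a-nM$ and $b-|M|^2$ equal $n\sigma(t+o(1))$. So \eqref{ratio} is $o(1)$ and \eqref{low} tends to $1$.
\end{proof}

\section{Proof of Theorem \ref{m1}(1) when errors are rare}\label{srare}

In this section we assume
\begin{equation}\label{rare}
(1+\sigma^2)e^{-q}\le2L^{-4}.
\end{equation}
Then $q\to\infty$ and $\sigma^2\le n/q$. We first treat $q\le2L$, and remove this restriction at the end of the section.

Let $\alpha_0=\sin\theta/L$, so that $n\alpha_0=\sqrt{\nu q}/L=o(\sqrt\nu)$. For $|\alpha|\le\alpha_0$ put $h_i'=e^{-\ii\alpha}h_i$, let $x_i$ be a root of unity nearest to $h_i'$, and put $z_i=\bar x_ih_i'$ and $s_i=s(z_i)\ge0$. The unit number $u=h_i'/|h_i|$ satisfies $|x_i-u|\le|1-u|$ and $\max\{n,|h_i|\}\,|1-u|\le2|h_i'-n|$. Hence
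\begin{equation}\label{size}
\max\{n,|h_i|\}\,|x_i-1|+|\Im z_i|\le6|h_i'-n|\le6\sqrt\nu\,(|\xi_i|+1).
\end{equation}
We have $s(n)=n$ and $s(h_i')\le s_i$, and $s(h_i')\le0$ if $x_i\ne1$. Since $|h_i'-n|\le\sqrt\nu(|\xi_i|+\sqrt q/L)$, the Lipschitz bound on $s$ gives, for $t\le n/10$,
\begin{equation}\label{far}
x_i\ne1\ \Rightarrow\ |\xi_i|^2\ge q-4,\qquad\quad s_i\le t\ \Rightarrow\ |\xi_i|^2\ge q-2qt/n-4.
\end{equation}

Now choose $\alpha\in[-\alpha_0,\alpha_0]$ to maximize
\[
\Phi(\alpha)=\sum_i\max_{\chi\in\Omega_k}\Re(\bar\chi e^{-\ii\alpha}h_i),
\]
and let $x,z,s_i$ refer to this choice.

\begin{lemma}\label{self}
W.h.p.\ $z=z(x,h)$. Moreover $\Delta(x)=o_P(\min\{1,\sigma\})$.
\end{lemma}

\begin{proof}
Almost surely $\Phi$ is differentiable at $\pm\alpha_0$, and its derivative there is the corresponding value of $\sum_i\Im z_i$. By \eqref{size} and \eqref{far},
\[
\Phi'(\pm\alpha_0)=\mp n^2\sin\alpha_0+O_P(\sqrt{n\nu})+O_P(n\sqrt{\nu q}\,e^{-q}).
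\]
The first term has order $n\sqrt{\nu q}/L$ and dominates, so w.h.p.\ $\alpha$ is an interior point. Then $\alpha$ is a local maximum of $\beta\mapsto\Re(e^{-\ii\beta}x^*h)$, that is, $\alpha=\arg(x^*h)$. The same two estimates give $\Delta(x)\le\|x-\one\|^2=O_P(\sigma^2qe^{-q})$, and we apply \eqref{rare}.
\end{proof}

\begin{lemma}\label{iso}
For $0<t\le n/10$ we have $\Pr(s_i\le t)\le C(t/n)Le^{-q+2qt/n}$.
\end{lemma}

\begin{proof}
Condition on all coordinates of $h$ except $h_i$. Let $\Phi_j(h_i)$ be the maximum over $[-\alpha_0,\alpha_0]$ of the sum defining $\Phi$, with the $i$th root frozen at $\omega^j$. The function $\Phi_j(h_i)-\Re(\bar\omega^jh_i)$ is $\alpha_0$-Lipschitz, and $|\omega^{j+1}-\omega^j|=2\sin\theta$. Hence $\Phi_{j+1}-\Phi_j$ grows at rate at least $\sin\theta$ in the direction $\omega^{j+1}-\omega^j$. The set
\[
E_j=\{h_i:|\Phi_{j+1}(h_i)-\Phi_j(h_i)|\le2t\sin^2\theta\}
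\]
therefore meets each line in that direction in length at most $4t\sin\theta$. Moving $x_i$ to the better adjacent root lowers $\Re z_i$ by $2s_i\sin^2\theta$. So $x_i=\omega^j$ and $s_i\le t$ imply $h_i\in E_{j-1}\cup E_j$.

Let $l\ge q/2$. On the disc $|\xi_i|^2\le l$, the bound \eqref{size} leaves at most $C\sqrt{l/q}$ possible values of $x_i$. The values of $h_i$ in this disc with $s_i\le t$ thus have area at most
$C\sqrt{l/q}\cdot\sqrt{\nu l}\cdot t\sin\theta=Cl\nu t/n$.
On $l-1\le|\xi_i|^2\le l$ the density of $h_i$ is at most $e^{1-l}/(\pi\nu)$. By \eqref{far}, it remains to sum over the integers $l\ge q-2qt/n-4$.
\end{proof}

\begin{proposition}\label{prare}
If \eqref{rare} holds and $q\le2L$, then w.h.p.\ $(x,z,W)$ has a certificate. Consequently $p(k;\sigma)\to1$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{iso} with $t$ any fixed multiple of $1+\sigma^2$. Then $qt/n$ is bounded, so a union bound and \eqref{rare} show that
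\begin{equation}\label{mins}
\min_is_i/(1+\sigma^2)\to\infty\quad\text{in probability}.
\end{equation}
Summing the lemma over dyadic $t$, the expectation of $\sum_{1\le s_i\le n/10}s_i^{-1}$ is at most $CL^2e^{-4q/5}=o(1/L)$. Hence
\begin{equation}\label{sums}
\sum_{s_i\le n/10}s_i^{-1}=o_P(1/L),\qquad\text{and w.h.p.}\quad\sum_is_i^{-1}\le11.
\end{equation}

Let $g=\Im z$, with positive and negative parts $g^\pm$. By Lemma \ref{self}, w.h.p.\ $\sum_ig_i^+=\sum_ig_i^-=:\Sigma$. If $|\xi_i|\le3$ and $\Im\xi_i\ge2$, then $x_i=1$ and $g_i\ge\sqrt\nu$. So $\Sigma\ge cn\sqrt\nu$ w.h.p. Put $D=\diag(s_1,\dots,s_n)$ and
\[
B=D+\frac{e^{\ii\theta}g^+(g^-)^t+e^{-\ii\theta}g^-(g^+)^t}{\Sigma\sin\theta}.
\]
The off-diagonal entries have margin $0$, and $(B\one)_i=s_i+\cot\theta\,|g_i|+\ii g_i=z_i$.

By \eqref{size}, $\|g\|^2=O_P(n\nu)$ and $\|g\|_\infty^2=O_P(\nu L)$. So \eqref{sums} gives
\[
\|D^{-1/2}(B-D)D^{-1/2}\|\le\frac{\sum_ig_i^2/s_i}{\Sigma\sin\theta}=O_P(q^{-1/2}).
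\]
Write $W=\frac12(G+G^t)+\frac\ii2(G-G^t)$, where $G$ has i.i.d.\ standard real Gaussian entries. Since $D$ is independent of $W$, Chevet's inequality \cite[Section 8.7]{Ve} gives
\[
\mathbb E_W\|D^{-1/2}WD^{-1/2}\|\le C\left(\|D^{-1}\|\,\mathrm{tr}\,D^{-1}\right)^{1/2}.
\]
This is $o_P(1/\sigma)$ by \eqref{mins} and \eqref{sums}. Also $\Delta(x)\|D^{-1}\|=o_P(1)$. Therefore w.h.p.\ $B-\Delta(x)I-\sigma W\succeq D/2$, and $B$ is a certificate. Proposition \ref{transfer} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{m4}.}
Condition \eqref{rare} holds in both parts. Suppose first that $q\le2L$, and let $N=|\{i:x_i\ne1\}|$. By \eqref{far}, $N$ is at most a binomial variable of mean $ne^{4-q}$. Conversely, if $|\xi_i-\ii e^{\ii\theta}(\sqrt q+2)|\le1$, then $\Im(e^{-\ii\theta}h_i')\ge(1-o(1))\sqrt\nu>0$, so $x_i\ne1$. Thus $N$ is at least a binomial variable of mean at least $ne^{-(\sqrt q+3)^2}$. W.h.p.\ $N=0$ in Part (1) and $N=n^{1-\gamma+o(1)}$ in Part (2). Apply Proposition \ref{transfer}, with $\cA$ the set of labelings having that number of errors.

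If $q>2L$, let $\sigma'>\sigma$ be the intensity for which $q=2L$. We have just shown that $J+\sigma'W\in\cT$ w.h.p. Since $J\in\cT$ and $\cT$ is convex, also $J+\sigma W\in\cT$. \hfill$\Box$

\medskip
In particular, \eqref{rare} implies $p(k;\sigma)\to1$ with no upper bound on $q$.

\section{Proof of Theorem \ref{m1}(1) when errors may be frequent}\label{sfreq}

In this section we assume
\begin{equation}\label{freq}
\sigma\le L^{-4},\qquad q\le L.
\end{equation}
Then $\theta\le\tan\theta\le2\sigma\sqrt{L/n}$. Moving a large set of vertices to an adjacent root can now be nearly as good as leaving it, so we have to control all such moves.

Write $h_i=nw_ie^{\ii\beta_i}$ with $w_i>0$ and $|\beta_i|\le\pi$. Compare the law of $(w,\beta)$ with the law under which all $w_i-1$ and $\beta_i$ are independent $\mathcal N(0,\sigma^2/2n)$ variables. Under the latter, the logarithm of the density ratio is
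\[
\sum_i\left[\log w_i-\frac n{\sigma^2}\left(2w_i(1-\cos\beta_i)-\beta_i^2\right)\right]
=\sum_i(w_i-1)\left(1-\frac{n\beta_i^2}{\sigma^2}\right)+O_P(\sigma^2)=O_P(\sigma).
\]
The two laws are thus at total variation distance $o(1)$, and we work with the Gaussian one. The variables $u_i=\beta_i/\theta$ are then i.i.d.\ $\mathcal N(0,\tau^2)$, with $\tau^{-2}=2n\theta^2/\sigma^2\le3L$.

Let $\ell\in\ZZ^n$ minimize $\|P(u-2\ell)\|$. This is the least squares problem of the electric network model in \cite{Li}, with potentials in $2\ZZ$. Put
\[
r=P(u-2\ell),\qquad x_i=\omega^{\ell_i}.
\]
Since $\|r\|\le\|Pu\|$, w.h.p.
\begin{equation}\label{del}
\Delta(x)\le\|2\theta P\ell\|^2\le4\|\beta\|^2\le4\sigma^2.
\end{equation}
The residual $r$ lies in the Voronoi cell of the lattice $2P\ZZ^n$. By \cite[Chapter 21]{CS}, this cell is the permutohedron of all real $r\perp\one$ such that
\[
F_r(S):=|S|\,|S^c|-n\sum_{i\in S}r_i\ge0\qquad\text{for all }S\subseteq[n].
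\]
In particular $|r_i|<1$. Note that $F_r(S)=F_{-r}(S^c)$. Let $p(S)=\min\{|S|,|S^c|\}$.

\begin{lemma}\label{slack}
W.h.p.\ $F_r(S)\ge cL^{-2}p(S)^{3/2}$ for all $S\subseteq[n]$.
\end{lemma}

\begin{proof}
Replace $u$ by $Pu$, and let $\mu$ be its law on $\one^\perp$. We construct a map which nearly preserves $\mu$ and whose image has the required property. Put $\epsilon=L^{-2}$ and
\[
\psi(t)=\frac{\epsilon t}n\sqrt{n(1-t^2)+L^2}\quad(|t|\le1),\qquad T(u)=u-P\psi(r),
\]
where $\psi$ acts on each coordinate. Then
\begin{equation}\label{psi}
|\psi(t)|\le\frac{2\epsilon|t|}{\sqrt n},\qquad|\psi'(t)|\le\frac{2\epsilon}{\sqrt{n(1-t^2)+L^2}},\qquad\int_{-1}^1\psi'^2\le\frac{C\epsilon^2L}n.
\end{equation}
Let $Y_i=\tau^{-2}u_i\psi(r_i)-\psi'(r_i)-\psi'(r_i)^2$, and let $E$ be the set on which
\begin{equation}\label{evE}
\Big|\sum_i\psi(r_i)\Big|\le\frac{\epsilon L}{100},\qquad\Big|\sum_iY_i\Big|\le C\epsilon L^{3/2}.
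\end{equation}

\emph{Step 1: $\mu(E)\to1$.} For some $\alpha\in\{0,\frac2n,\dots,2-\frac2n\}$, each $r_i$ is the representative of $u_i+\alpha$ modulo $2$ in $[-1,1)$. Fix $\alpha$, define $r_i$ in this way, and suppose first that the $u_i$ are i.i.d.\ $\mathcal N(0,\tau^2)$. Then $r_i$ has density $\vartheta(t-\alpha)$, where the $2$-periodic Gaussian density $\vartheta$ is even, decreasing on $[0,1]$, and at most $C\sqrt L$. Gaussian integration by parts gives
\[
\mathbb E\left[\tau^{-2}u_i\psi(r_i)-\psi'(r_i)\right]=-2\psi(1)\vartheta(1-\alpha).
\]
Hence $|\mathbb EY_i|\le C\epsilon L^{3/2}/n$. The first term of $Y_i$ has sub-Gaussian norm at most $C\epsilon\sqrt{L/n}$. The other two are bounded by $C\epsilon/L$ and have variance at most $C\epsilon^2L^{3/2}/n$. Bernstein's inequality gives the second bound in \eqref{evE} with probability $1-O(n^{-3})$.

The function $\vartheta(t-\alpha)-\vartheta(-t-\alpha)$ has constant sign on $(0,1)$, and $\psi$ is odd. So \eqref{psi} gives $|\mathbb E\psi(r_i)|\le2\epsilon n^{-1/2}|\mathbb Er_i|$. By Hoeffding's inequality, with probability $1-O(n^{-3})$,
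\[
\Big|\sum_i\psi(r_i)\Big|\le\frac{2\epsilon}{\sqrt n}\Big|\sum_ir_i\Big|+C\epsilon\sqrt L.
\]

The same estimates hold for sums over $i<n$. Under $\mu$, the density of $(u_1,\dots,u_{n-1})$ is at most $\sqrt n$ times the i.i.d.\ density, and w.h.p.\ the index $n$ changes each estimate by $O(\epsilon)$. So under $\mu$ both estimates hold w.h.p.\ for all $n$ values of $\alpha$. For the correct value we have $\sum_ir_i=0$, and \eqref{evE} follows.

\emph{Step 2: on $E$, the vector $r'=r-P\psi(r)$ satisfies $F_{r'}(S)\ge c\epsilon\,p(S)^{3/2}$.} Assume $r_1\ge\dots\ge r_n$. Since $|\psi'|<1$, the vector $r'$ is ordered in the same way. By symmetry it suffices to take $S=[p]$ with $p\le n/2$. We have
\begin{equation}\label{gain}
F_{r'}([p])\ge F_r([p])+n\sum_{j\le p}\psi(r_j)-\frac{\epsilon Lp}{100}.
\end{equation}
If $F_r([p])\ge pn/8$, the right side is at least $pn/16$. Otherwise $\sum_{j\le p}r_j\ge3p/8$, so at least $p/6$ indices $j\le p$ have $r_j\ge1/4$. From $F_r([j])\ge0$ we get $n(1-r_j)\ge j$. Each of these indices therefore has $n\psi(r_j)\ge\frac\epsilon8(\sqrt j+L)$, and together they contribute at least $c\epsilon p^{3/2}+\epsilon Lp/48$ to \eqref{gain}.

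It remains to bound the negative terms. For $j\le n/2$ we have $F_r([j])-F_r([j-1])\ge-nr_j$, so $n\sum_{j\le p}r_j^-\le F_r([p])$. By \eqref{psi}, the indices with $r_j<0$ contribute at least $-F_r([p])$. This proves Step 2.

\emph{Step 3.} By Step 2, for $u\in E$ the point $T(u)$ lies in the same Voronoi cell as $u$ and has residual $r'$. Since $r\mapsto P\psi(r)$ is a contraction, $T$ is injective on $E$. Its Jacobian on $\one^\perp$ is
\[
\prod_i(1-\psi'(r_i))\cdot\frac1n\sum_i\frac1{1-\psi'(r_i)}\ge(1-o(1))\exp\Big(-\sum_i\left[\psi'(r_i)+\psi'(r_i)^2\right]\Big).
\]
The ratio of the densities of $\mu$ at $T(u)$ and at $u$ is $\exp(\tau^{-2}\sum_iu_i\psi(r_i)-O(\epsilon^2L))$. By \eqref{evE}, the product of these two factors is at least $1-o(1)$. Hence $\mu(T(E))\to1$, and the lemma follows.
\end{proof}

From now on we number the vertices so that $r_1\ge\dots\ge r_n$. The numbering is independent of $W$. Let
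\[
\inv(S)=|\{(i,j):i\in S,\ j\notin S,\ j<i\}|.
\]
We use Gale's theorem \cite{Ga} in the following form. Let $c_{ij}=c_{ji}\ge0$ for $i\ne j$, and let $g\in\RR^n$ have sum $0$. There is a real antisymmetric matrix $f$ with $|f_{ij}|\le c_{ij}$ and $f\one=g$ if and only if $\sum_{i\in S}g_i\le\sum_{i\in S,j\notin S}c_{ij}$ for all $S$.

\begin{lemma}\label{linv}
$F_r(S)\ge\inv(S)$ for all $S\subseteq[n]$.
\end{lemma}

\begin{proof}
Gale's theorem gives an antisymmetric $f$ with $|f_{ij}|\le1$ and $f\one=nr$. Choose it to minimize $\sum f_{ij}^2$. Suppose $i<j$ and $f_{ij}<0$. Since $r_i\ge r_j$, some $l\notin\{i,j\}$ has $f_{il}>f_{jl}$. A small flow around $i\to j\to l\to i$ then preserves the constraints and lowers $\sum f_{ij}^2$, a contradiction. So $f_{ij}\ge0$ for $i<j$. Now use $F_r(S)=\sum_{i\in S,j\notin S}(1-f_{ij})$.
\end{proof}

Next we dominate the noise by a real quadratic form that is small on cuts. Let $d_i=\min\{i,n+1-i\}^{1/2}$, and note that
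\begin{equation}\label{dsum}
\sum_{i:\,d_i\le t}d_i^{-1}\le4t.
\end{equation}

\begin{lemma}\label{lK}
W.h.p.\ there is a real symmetric matrix $K$ with $K\one=0$ such that
\begin{enumerate}
\item $v^*Kv\ge v^*Wv+\frac L2\sum_id_i|v_i|^2$ for all complex $v\perp\one$;
\item $|K_{jl}|\le CL^{3/2}$ for $j\ne l$;
\item $\one_S^tK\one_S\le CL^{3/2}\left(p(S)^{3/2}+\inv(S)\right)$ for all $S\subseteq[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\prec$ be a total order on $[n]$ along which $d_i$ is nondecreasing. Define $\Gamma\succeq0$ by
\[
v^*\Gamma v=\sum_i\frac1{d_i}\Big|\sum_{j\succ i}W_{ij}v_j\Big|^2,
\]
and put $K^0=L\diag(d_1,\dots,d_n)+2\Re\Gamma$ and $K=PK^0P$. We have
\[
v^*Wv=\sum_iW_{ii}|v_i|^2+2\Re\sum_i\bar v_i\sum_{j\succ i}W_{ij}v_j\le\sum_i(W_{ii}+d_i)|v_i|^2+v^*\Gamma v.
\]
Since $2\Re\Gamma\succeq\Gamma$, and w.h.p.\ $\max|W_{ij}|\le C\sqrt L$, Part (1) follows.

Gaussian tail bounds and a union bound give, w.h.p.,
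\begin{equation}\label{K0}
K^0_{jj}\le CLd_j,\qquad|K^0_{jl}|\le CL^{3/2}\ \ (j\ne l),\qquad\one_I^tK^0\one_I\le CL|I|^{3/2}
\end{equation}
for all $j,l$ and all initial or final intervals $I$ of $[n]$. The first and third bounds use \eqref{dsum}; in the third, only indices with $d_i^2\le|I|$ contribute to $\one_I^t\Gamma\one_I$. For the second, condition on $(W_{ij})_{i\prec j,l}$. Then $\Gamma_{jl}=\sum_{i\prec j,l}\overline{W_{ij}}W_{il}/d_i$ is a centered Gaussian, with variance at most $CL\sum_id_i^{-2}\le CL^2$ when these entries are at most $C\sqrt L$. By \eqref{K0} the row averages of $K^0$ are $O(L^{3/2})$, which gives Part (2).

For Part (3) we may assume $p=|S|\le n/2$, after taking the complement and reversing the order if necessary. Let $R=S\triangle[p]$. Then
\[
\sum_{j\in R}|j-p|=\inv(S),\qquad|R|^2\le4\inv(S),\qquad\sum_{j\in R}d_j\le2p^{3/2}+\inv(S).
\]
Write $P\one_S=\one_{[p]}-\frac pn\one+(\one_S-\one_{[p]})$. By \eqref{K0}, the positive semi-definite form $K^0$ is at most $CLp^{3/2}$ on each of the first two vectors, and at most $CL\sum_{j\in R}d_j+CL^{3/2}|R|^2$ on the third. Part (3) follows.
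\end{proof}

\begin{proposition}\label{pfreq}
If \eqref{freq} holds, then $p(k;\sigma)\to1$.
\end{proposition}

\begin{proof}
All estimates below hold w.h.p., uniformly in $i,j$ and $S$. Since $w$ is independent of $r$ and $\sum_jr_j=0$,
\[
\max_i|w_i-1|\le2\sigma\sqrt{L/n},\qquad\Big|\sum_jw_jr_j\Big|\le\sigma\sqrt L.
\]
Let $z=z(x,h)$, $b=\one^*z=(1+o(1))n^2$ and $Z=zz^*/b$. Then $Z\one=z$ and $Z_{ij}=\frac{n^2}bw_iw_je^{\ii\theta(r_i-r_j)}$. Hence $\Re Z_{ij}=1+o(1)$ and
\[
\Re Z_{ij}-\cot\theta\,\Im Z_{ij}=\frac{n^2}bw_iw_j\left(1-r_i+r_j+O(\theta^2)\right).
\]
Let $p=|S|\le n/2$ and $w(S)=\sum_{i\in S}w_i$. Then
\[
\sum_{i\in S,j\notin S}w_iw_j(1-r_i+r_j)=w([n])\sum_{i\in S}w_i(1-r_i)-w(S)^2+w(S)\sum_jw_jr_j.
\]
The numbers $1-r_i$ are positive, and $n\sum_{i\in S}(1-r_i)=F_r(S)+p^2$. So the right side is
$(1+o(1))F_r(S)+O(\sigma\sqrt L\,p^{3/2})$. The terms $O(\theta^2)$ add up to $O(p\sigma^2L)$. Both errors are $o(F_r(S))$ by Lemma \ref{slack}. Using $(S^c,-r)$ when $|S|>n/2$, we obtain for every $S$
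\begin{equation}\label{cut}
\sum_{i\in S,j\notin S}\Re Z_{ij}-\cot\theta\sum_{i\in S}\Im z_i=(1+o(1))F_r(S).
\end{equation}

Put $c_{ij}=\Re Z_{ij}+\sigma K_{ij}$ for $i\ne j$. By Lemma \ref{lK}(2), $c_{ij}\in[0,2]$. By Lemmas \ref{slack}, \ref{linv} and \ref{lK}(3),
\[
-\sigma\sum_{i\in S,j\notin S}K_{ij}=\sigma\one_S^tK\one_S\le C\sigma L^{7/2}F_r(S)=o(F_r(S)).
\]
Together with \eqref{cut}, this verifies Gale's condition for $g=\cot\theta\,\Im z$. Let $f$ be the resulting flow, and put
\[
B=\Re Z+\sigma K+\ii\tan\theta\,f.
\]
Then $B\one=z$, and $s(B_{ij})=c_{ij}-|f_{ij}|\ge0$ for $i\ne j$. By \eqref{dsum} and the Cauchy--Schwarz inequality,
\[
\tan\theta\,|v^*fv|\le2\tan\theta\Big(\sum_i|v_i|\Big)^2\le16\sigma\sqrt L\sum_id_i|v_i|^2.
\]
Since $\Re Z\succeq0$, Lemma \ref{lK}(1) and \eqref{del} give, for $v\perp\one$,
\[
v^*Bv-\sigma v^*Wv\ge\sigma\left(\tfrac L2-16\sqrt L\right)\sum_id_i|v_i|^2\ge\Delta(x)\|v\|^2.
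\]
So $B$ is a certificate. By \eqref{del}, Proposition \ref{transfer} applies.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{m1}(1) and \ref{m3}(1).}
Under either hypothesis, $e^{-q}\le L^{-4}$ implies \eqref{rare}, while $e^{-q}>L^{-4}$ implies \eqref{freq}. Split the values of $n$ into two subsequences accordingly. Since the sequence $k(n)$ is arbitrary, the convergence in Theorem \ref{m3}(1) is uniform in $k$. \hfill$\Box$

\section{Proof of Theorem \ref{m1}(2)}\label{sneg}

In this section $C_0L\le\sigma^2\le c_0^2n$. We show that tightness forces every margin to be at least a constant times $\sigma^2$, and then that w.h.p.\ no labeling meets the necessary conditions.

\begin{lemma}\label{prim}
Let $A\in\cT$ and $z=A\one$, and assume $\sum_{j\ne l}A_{jl}\le2n^2$. Let $v\in\CC^n$, $\phi\in\RR^n$ and $\varkappa\ge0$ satisfy
\begin{equation}\label{tang}
|2\Im(v_j\bar v_l)+\phi_j-\phi_l|\le\cot\theta\left(|v_j-v_l|^2+\varkappa\right)\qquad(j\ne l).
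\end{equation}
Then $\sum_j|v_j|^2\Re z_j-v^*Av-\sum_j\phi_j\Im z_j+\varkappa n^2\ge0$.
\end{lemma}

\begin{proof}
Let $Q_{jl}=|v_j|^2+|v_l|^2-2v_j\bar v_l-\ii(\phi_j-\phi_l)+\varkappa1_{j\ne l}$. For $t\ge0$ the matrix $X(t)=(e^{-tQ_{jl}})_{j,l}$ has unit diagonal, and it is positive semi-definite by the Schur product theorem. If $k=2$, its entries lie in $[0,1]$. If $k\ge3$, the polygon is given near $1$ by $|\Im w|\le\cot\theta\,(1-\Re w)$, and by continuity in $\varkappa$ we may assume that \eqref{tang} is strict. In both cases $X(t)$ is feasible for small $t$. Differentiating at $t=0$ gives $\langle A,Q\rangle\ge0$, and expanding this gives the claim.
\end{proof}

Given $x$ and $z\in H$, put $\lambda_z=(\one^*z-|M|^2)/(2n)$.

\begin{lemma}\label{nec}
Fix $\eta\in(0,1)$. If $c_0$ is small enough and $C_0$ is large enough, there is a deterministic $s_0\in[\sigma^2/4,\sigma^2]$ such that w.h.p., for every $x$ with $U^x\in\cT$, the vector $z=z^x$ satisfies
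\begin{enumerate}
\item $|M|\ge n-13\sigma^2$ and $|x^tz/n-M|\le6\sigma^2$;
\item $-6\sigma^2\le\lambda_z\le s_0-\sigma+\eta\sigma^2/\sqrt{1+q}$;
\item $s(z_i)\ge s_0$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two constants $q_0$ and $R$ will be fixed before $c_0$ and $C_0$. We write $\varepsilon$ for any quantity that can then be made arbitrarily small by taking $c_0$ small and $C_0,n$ large. W.h.p.
\begin{gather*}
\|W\|\le3\sqrt n,\qquad\max_i|W_{ii}|\le2\sqrt L,\qquad|\one^*W\one|\le n\sqrt L,\qquad\|W\one\|_\infty\le3\sqrt{nL},\\
\|W\one\|\le1.1n,\qquad\|\Im W\one\|\le(2^{-1/2}+o(1))n,\qquad\|W\one\|_4\le2n^{3/4}.
\end{gather*}
Multiply $x$ by a unit scalar so that $M\ge0$. This changes neither $U^x$ nor the assertions. Put $d=x-\one$, so that $\|d\|^2=2(n-M)$. The inequality $x^*Ux\ge\one^*U\one$ gives
\begin{equation}\label{basic}
\left(\tfrac12(n+M)-3\sigma\sqrt n\right)\|d\|^2\le2\sigma\Re(d^*W\one).
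\end{equation}
Hence $\|d\|\le5\sigma$, and the coefficient on the left is at least $(1-\varepsilon)n$. Moreover
\begin{equation}\label{lam}
\frac{x^tz}n-M=\frac\sigma n\one^*Wx,\qquad\lambda_z=\frac{\sigma}{2n}x^*Wx=\frac\sigma n\Re(d^*W\one)+O(\varepsilon\sigma^2).
\end{equation}
Part (1) and the lower bound in Part (2) follow. For the upper bound we distinguish two cases.

\emph{Case $q\ge q_0$.} Distinct values of $x_i$ are at distance at least $2\sin\theta$. So $d$ is constant outside a set of at most $25\sigma^2/\sin^2\theta=25n/q$ vertices. For $q_0\ge50$ we can write $d=d_0\one+d'$, where $d'$ is supported on that set, $|d_0|\le C\sigma/\sqrt n$ and $\|d'\|\le C\sigma$. H\"older's inequality gives $|d^*W\one|\le(Cq^{-1/4}+o(1))\sigma n$. Choose the absolute constant $q_0$ so that \eqref{lam} yields $\lambda_z\le\sigma^2/5$, and put $s_0=\sigma^2/4$.

\emph{Case $q<q_0$.} Since $\Re d_i=-|d_i|^2/2$, we have $\|\Re d\|_{4/3}\le C\sigma^{3/2}$. H\"older's inequality gives
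$\Re(d^*W\one)\le2^{-1/2}n\|d\|+\varepsilon\sigma n$.
By \eqref{basic}, $\|d\|\le(\sqrt2+\varepsilon)\sigma$, and so $\lambda_z\le(1+\varepsilon)\sigma^2$. Put
\[
s_0=\Big(1-\frac{\eta}{2\sqrt{1+q_0}}\Big)\sigma^2.
\]
In this case $\tan\theta\le\varepsilon$, because $\sin^2\theta\le q_0c_0^2$.

Part (2) now holds in both cases. To prove Part (3), fix $i$ and let $A=U^x$; the bound on $\|W\|$ gives $\sum_{j\ne l}A_{jl}\le2n^2$. Put $Y_j=\Re(\bar x_iW_{ij})$ in the first case and $Y_j=\bar x_iW_{ij}$ in the second. Let
\[
S=\{j\ne i:\ |W_{ij}|\le R,\ \ |d_j|\le\sqrt{c_0},\ \ \Re z_j\le(1+\sqrt{c_0})n\}.
\]
The last two conditions exclude at most $34c_0n$ vertices, since $\|d\|\le5\sigma$ and $\|z-M\bar x\|\le3\sigma n$. Put $\rho=R\sigma/n$, and define
\[
v_i=1,\qquad v_j=\sigma\overline{Y_j}/n\ \ (j\in S),\qquad\phi_i=(1-4\rho)\cot\theta\cdot\mathrm{sign}(\Im z_i),
\]
with all other coordinates zero. Take $\varkappa=0$ in the first case and $\varkappa=\rho^2\tan^2\theta$ in the second. Then \eqref{tang} holds. For pairs containing $i$, use $|1-v_j|^2\ge1-2\rho$. For the other pairs there is nothing to check in the first case, and in the second we use $|\Im(v_j\bar v_l)|\le\rho|v_j-v_l|$.

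Since $A\succeq-3\sigma\sqrt n\,I$, Lemma \ref{prim} gives
\begin{equation}\label{test}
(1-4\rho)s(z_i)\ge\sum_{j\in S}\left[2\Re(A_{ij}v_j)-(1+\varepsilon)n|v_j|^2\right]+A_{ii}-4\rho\Re z_i-\varkappa n^2.
\end{equation}
We have $|z_i|\le n+3\sigma\sqrt{nL}+15\sigma^2\sqrt n$, so the last three terms are $O(\varepsilon\sigma^2)$. For $j\in S$ we have $A_{ij}=\sigma\bar x_iW_{ij}+O(\varepsilon\sigma)$. The right side of \eqref{test} is therefore at least
\[
\frac{\sigma^2}n\sum_{j\ne i}|Y_j|^21_{|W_{ij}|\le R}-\varepsilon\sigma^2.
\]
Apply Hoeffding's inequality to the truncated second moments of $(\Re W_{ij},\Im W_{ij})$ in each row. Uniformly in $i$ and in the unit number $x_i$, the average above tends in probability to $m_R/2$ in the first case and to $m_R$ in the second, where $m_R=\mathbb E\big[|W_{12}|^21_{|W_{12}|\le R}\big]$. Since $m_R\to1$ as $R\to\infty$, Part (3) follows for a large fixed $R$.
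\end{proof}

For $m\in\CC$ and $t\in\RR$ define
\[
G_m(t)=\sum_{\chi\in\Omega_k}\Pr\left(s\big(\bar\chi(m+\sqrt\nu\,\xi_1)\big)\ge t\right).
\]
This function is decreasing in $t$, and $G_m(0)=1$. The following estimate is proved in the appendix.

\begin{lemma}\label{lG}
There are absolute constants $c_1>0$ and $C_1\ge1$ such that, if $c_0$ is small enough, $\big||m|-n\big|\le27\sigma^2$ and $|t|\le\sigma^2$, then
\[
c_1e^{-q}\le-nG_m'(t)\le C_1\sqrt{1+q}.
\]
\end{lemma}

\begin{proposition}\label{pneg}
If $c_0$ is small enough and $C_0$ is large enough, then
\[
p(k;\sigma)\le o(1)+Cn^4\exp(-c\sigma^2e^{-q}).
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{nec} with $\eta=1/(128C_1)$, and let $H_x$ be the set of $z\in H$ for which its three conclusions hold. Then
\begin{equation}\label{first}
p(k;\sigma)\le o(1)+\frac1k\sum_x\int_{H_x}p_x(z)\,dz.
\end{equation}
For any real $\lambda$, the exponent in \eqref{dens} equals
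\[
-\frac1\nu\sum_i|x_i(z_i-\lambda)-M|^2-\frac{\lambda^2}{\sigma^2}+\frac{2(\lambda-\lambda_z)^2}{\sigma^2}.
\]
Let $|\lambda-\lambda_z|\le\sigma$, and let $m\in\CC$ be within distance $\sigma$ of the mean of the numbers $x_i(z_i-\lambda)$. Replacing $M$ by $m$ increases the sum of squares by at most $\nu$. For $z\in H_x$, these pairs $(\lambda,m)$ form a set of volume $2\pi\sigma^3\ge1$ inside
\[
\mathcal R=\left\{(\lambda,m):\ -7\sigma^2\le\lambda\le s_0+\eta\sigma^2/\sqrt{1+q},\ \ \big||m|-n\big|\le27\sigma^2\right\}.
\]
The region $\mathcal R$ does not depend on $x$ or $z$, and its volume is at most $Cn^3$. Therefore
\[
\sum_x1_{H_x}(z)\,p_x(z)\le e^3c_n\int_{\mathcal R}e^{-\lambda^2/\sigma^2}\prod_i\Psi(z_i)\,d\lambda\,dm,
\]
where
\[
\Psi(w)=1_{s(w)\ge s_0}\sum_{\chi\in\Omega_k}e^{-|\chi(w-\lambda)-m|^2/\nu}.
\]
The integral of $\Psi$ over $\CC$ is $\pi\nu\,G_m(s_0-\lambda)$, and its integral over any line is at most $k\sqrt{\pi\nu}$. Parametrize $H$ by $(z_1,\dots,z_{n-1},\Re z_n)$, which has Jacobian $\sqrt n$. The factor $k$ cancels in \eqref{first}, and we obtain
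\[
p(k;\sigma)\le o(1)+Cn^4\sup_{\mathcal R}\exp\left(-\frac{\lambda^2}{\sigma^2}+(n-1)\big(G_m(s_0-\lambda)-1\big)\right).
\]
If $\lambda\le s_0/2$, Lemma \ref{lG} gives $G_m(s_0-\lambda)\le G_m(\sigma^2/8)\le1-c_1\sigma^2e^{-q}/(8n)$. If $\lambda>s_0/2$, the same lemma bounds the exponent by $-\sigma^2/64+C_1\eta\sigma^2=-\sigma^2/128$. In both cases the exponent is at most $-c\sigma^2e^{-q}$.
\end{proof}

The constant $c$ does not depend on $C_0$, so Theorem \ref{m1}(2) follows by enlarging $C_0$.

\medskip
\noindent\textbf{Proof of Theorems \ref{m2} and \ref{m3}(2).}
Let $l=\log(n/k^2)$. Since $2/k\le\sin\theta\le\pi/k$,
\[
4e^{l-q}/q\le\sigma^2e^{-q}\le\pi^2e^{l-q}/q.
\]
In Theorem \ref{m2} we have $l/\log L\to\infty$, with $q\ge l/(1-\delta)$ in Part (1) and $q\le l/(1+\delta)$ in Part (2). So the corresponding part of Theorem \ref{m1} applies. In Theorem \ref{m3}(2) we have $q\le\pi^2/\sigma^2\le1$, so $\sigma^2e^{-q}\ge C_0L$ along every sequence $k(n)\ge\sqrt n$. \hfill$\Box$

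\appendix
\section{Proof of Lemma \ref{lG}}

The level set $\{s=t\}$ consists of the two rays $t+\varrho e^{\pm\ii\theta}$, $\varrho\ge0$. In these coordinates the area element is $\sin\theta\,dt\,d\varrho$. Integrating the Gaussian density along the rays gives
\[
-nG_m'(t)=\sqrt{\frac q\pi}\sum_{\pm}\sum_{\chi\in\Omega_k}e^{-(\Im\zeta)^2/\nu}\Pr\left(\mathcal N(0,\nu/2)\le\Re\zeta\right),\qquad\zeta=e^{\mp\ii\theta}(\bar\chi m-t).
\]
Write $\zeta=|m|e^{\ii\beta}-te^{\mp\ii\theta}$. For each sign, $\beta$ runs over $k$ points of the circle with spacing $2\theta$.

For the upper bound, note that $|t|\le\sqrt\nu$ and $|m|^2\ge n^2/2$. Hence
\[
\frac{(\Im\zeta)^2}\nu\ge\frac{q\sin^2\beta}{4\sin^2\theta}-1.
\]
The double sum is therefore at most $C\sum_{j\ge0}e^{-cqj^2}\le C(1+q^{-1/2})$.

For the lower bound, suppose first that $q\ge1$, and take one term with $|\beta|\le\theta$. It has $\Re\zeta\ge(|m|-|t|)\cos\theta\ge0$. Since $q\sigma^2\le n$, it also has
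\[
(\Im\zeta)^2/\nu\le q(1+28\sigma^2/n)^2\le q+C.
\]
If $q<1$, at least $\lfloor q^{-1/2}\rfloor$ terms have $|\beta|\le\theta/\sqrt q\le\pi c_0/2$. Each of them has $\Re\zeta\ge0$ and $(\Im\zeta)^2/\nu\le C$. In both cases $-nG_m'(t)\ge c_1e^{-q}$. \hfill$\Box$

\end{document}
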